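\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage[ruled,noline]{algorithm2e}
\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\level}{\textsc{Level}}
\newcommand{\ledgers}{\textsc{Ledgers}}
\newcommand{\og}{\textsc{OnlineGreedy}}

\title{\LARGE\bf Online Budgeted Repeated Matching on Related Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online budgeted repeated matching, a set of jobs arrives at each time step and must be matched to servers that have hard capacities. When jobs are small compared with the capacities, the optimal competitive ratio is $1$ for identical servers and $e/(e-1)\approx1.582$ for arbitrary ones. We ask what happens for \emph{related} servers, where any job can go to any server and its weight is its size times the rate of the server. For arbitrary rates and capacities, we give a deterministic algorithm whose ratio tends to $e/2\approx1.359$ as the jobs become small. No randomized algorithm is better than $1.283$-competitive, however small the jobs are. With two rates whose quotient is $\rho<1$, the optimal ratio in the small-job limit is exactly $1+\rho(1-\rho)$. With equal capacities, the ratio of the greedy algorithm in this limit is exactly $4/3$.
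\end{abstract}

\section{Introduction}

Jalal, Vaze and Bhaskar \cite{jvb} introduced the online budgeted repeated matching (OBRM) problem. There are $n$ servers, and server $i$ has capacity $C_i$. Every time step brings a set of jobs, and job $j$ has weight $w(i,j)$ on server $i$. The algorithm immediately chooses a matching between these jobs and the servers. It seeks to maximize the total weight matched, while the weight given to server $i$ over all steps may not exceed $C_i$. An algorithm is $\gamma$-competitive if its expected weight is at least $1/\gamma$ times the offline optimum on every input.

Suppose that weights are small compared with capacities. Two extreme cases are then understood. On \emph{parallel} servers, which have equal capacities and equal weights, load balancing is nearly optimal \cite{jvb}. On \emph{unrelated} servers, where the weights are arbitrary, the optimal ratio is $e/(e-1)$ \cite{msvv,bjn}. Scheduling theory has a standard model between these two. Servers are \emph{related} if
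\[
w(i,j)=a_i\,p_j\quad\text{for all } i,j,
\]
where $a_i$ is the rate of server $i$ and $p_j$ is the size of job $j$. Are related servers as easy as parallel ones, as hard as unrelated ones, or neither?

This question does not arise in the classical $\mathsf{adwords}$ problem. If small jobs arrive one at a time, it is nearly optimal to fill related servers in order of decreasing rate. Any difficulty comes from the matching constraint of OBRM. A step with many jobs can be exploited only if many servers are still available, so it is risky to use up the best servers first. The model covers the following situations.

\noindent{\bf Position auctions for one keyword}: Advertiser $i$ pays $a_i$ per click and has budget $C_i$. Each page view offers several slots, slot $j$ yields $p_j$ expected clicks, and an advertiser appears at most once on a page. The number and quality of the slots vary from page to page.

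\noindent{\bf Processor sharing}: Task $i$ needs $C_i/a_i$ units of work, earns $a_i$ per unit, and uses one processor at a time. The number of free processors changes unpredictably.

\subsection{Contributions}
All our results concern related servers with $w(i,j)\le\epsilon C_i$ for all $i,j$, where $0<\epsilon<1/4$.
\begin{itemize}
\item We give a deterministic algorithm, \ledgers, that is $\frac{e/2}{1-2\sqrt\epsilon}$-competitive for arbitrary rates and capacities (Theorem \ref{thm:main}). To our knowledge, the best earlier guarantee as $\epsilon\to0$ was the general bound $e/(e-1)$.
\item For every $\epsilon$, no randomized algorithm is better than $1.283$-competitive (Theorem \ref{thm:lower}). So with small jobs, related servers are strictly harder than parallel ones and strictly easier than unrelated ones. We do not close the gap between $1.283$ and $e/2$.
\item If there are only two rates, with quotient $\rho<1$, the optimal ratio tends to $1+\rho(1-\rho)$ as $\epsilon\to0$. It is attained by \ledgers{} with suitable parameters (Theorem \ref{thm:two}).
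\item If the capacities are equal, the algorithm \og{} of \cite{jvb} is $\frac{4}{3(1-\epsilon)}$-competitive, and the constant $4/3$ is tight for it (Theorem \ref{thm:greedy}). Its guarantee in \cite{jvb} tends to $2$.
\end{itemize}

\subsection{Related Work and Comparison}
Mehta et al.\ \cite{msvv} proved that $e/(e-1)$ is the optimal ratio for $\mathsf{adwords}$ with small bids. The multiple-slot algorithm of Buchbinder, Jain and Naor \cite{bjn} gives the same ratio for OBRM with small jobs. Work on hard capacities \cite{jvb,bjv,msz,ylwr} has concentrated on large jobs, which we do not treat.

Charikar, Henzinger and Nguyen \cite{chn} study weights of product form in a different problem, in which jobs arrive singly and each server is paid only for its heaviest job. Feldman et al.\ \cite{fmnp} connect budgeted position auctions with preemptive scheduling in an offline setting.

When all rates are equal and jobs are divisible, one should prefer the servers with the most capacity left. This is the level rule of preemptive scheduling \cite{hls}. Its optimality under unknown supply is known, for example, in the dispatch of storage devices \cite{eta}. Lemma \ref{lem:level} is a variant of this fact, and we prove it for completeness.

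The closest algorithmic idea is due to Chin and Fung \cite{cf}, who schedule jobs with deadlines and partial values. They mix an optimal unweighted rule over weight thresholds and obtain the ratio $e/(e-1)$. They also prove a lower bound of $5/4$ for their problem. We use thresholds as well, but each threshold keeps its own record of the remaining capacities and owns a fixed share of each server that it may use. This is what allows us to pass $e/(e-1)$. Our lower bounds use the matching constraint to simulate nested sets of eligible servers, which resemble the decremental queues of \cite{queue}.

\section{Problem Definition}
Each server $i\in I$ has a known rate $a_i>0$ and capacity $C_i$. Thus $b_i=C_i/a_i$ is the total size that it can accept. At time step $t$, a set of jobs with positive sizes is revealed, and a matching $M(t)$ between these jobs and $I$ is chosen irrevocably. Every pair $(i,j)$ is an edge, with weight $a_ip_j\le\epsilon C_i$. The matchings form an \emph{allocation} if each server $i$ receives weight at most $C_i$. Inputs are fixed before any coins are tossed. We write $x^+=\max(x,0)$.

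Our algorithms are designed for the following relaxation.

\begin{definition}
In the \emph{divisible problem}, phases arrive online. Phase $f$ has a length $\ell(f)$ and a supply $d(f)$. On its arrival the algorithm chooses amounts $x_i(f)$ subject to
\[
0\le x_i(f)\le\ell(f),\quad \sum_i x_i(f)\le d(f),\quad \sum_f x_i(f)\le b_i .
\]
The value of this \emph{schedule} is $\sum_{i,f}a_ix_i(f)$.
\end{definition}

Consider a time step with sizes $p_1\ge\dots\ge p_q$, and put $p_{q+1}=0$. We replace it by $q$ phases. The $k$th has \emph{width} $k$, length $p_k-p_{k+1}$ and supply $k(p_k-p_{k+1})$. Every allocation becomes a schedule of the same value: the server matched to job $j$ receives the full length of phases $j,\dots,q$. In the other direction we have the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:round}
Suppose that, for given rates and all capacities, the divisible problem has a deterministic $\gamma$-competitive algorithm. Then OBRM with these rates has a deterministic $\gamma/(1-2\sqrt\epsilon)$-competitive algorithm.
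\end{lemma}

\section{Algorithms}

\begin{exmp}\label{ex:two}
Two servers have capacity $1$ and rates $1$ and $1/2$. Tiny jobs of total size $1$ arrive one per step. If the input ends here, they belong on the first server, and using the second loses a factor of $2$. Suppose instead that pairs of equal tiny jobs follow, with total size $2$. An algorithm that has filled the first server can use only one job of each pair, and ends with weight $3/2$. The optimum puts the single jobs on the second server, accepts every pair, and obtains $2$.
\end{exmp}

\subsection{Deterministic Algorithm for Arbitrary Rates and Capacities}

Let $v_1<\dots<v_m$ be the distinct rates, and let $v_0=0$. Put
\[
\Delta_k=v_k-v_{k-1},\qquad I_k=\{i: a_i\ge v_k\}.
\]
The value of any schedule is
\begin{equation}\label{eq:layers}
\sum_{k=1}^m\Delta_k\sum_{i\in I_k}\sum_f x_i(f).
\end{equation}
So there are $m$ unweighted objectives, one for each set $I_k$. Each is easy to optimize alone, and the task is to reconcile them.

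\subsubsection{\level}
This subroutine takes a vector $r\ge0$ of remaining sizes and a phase $(\ell,d)$. It takes from the largest entries of $r$ first.

\begin{algorithm}[h]
\caption{\level$(r,\ell,d)$}
$L\leftarrow$ the least $L\ge0$ with $\sum_i\min\{\ell,(r_i-L)^+\}\le d$\;
\Return{$s_i=\min\{\ell,(r_i-L)^+\}$ for all $i$}
\end{algorithm}

If $L>0$, then $\sum_i s_i=d$ by continuity.

\subsubsection{\ledgers}
For each $k$ we keep a \emph{ledger} $(r_{ik})_{i\in I_k}$, which initially lists the full budgets $b_i$. The parameters of the algorithm are \emph{shares} $y_{ik}\ge0$, defined for $i\in I_k$, with $\sum_k y_{ik}=1$ for each server $i$.

In each phase, every ledger uses \level{} to propose a division of the whole supply. The \emph{quota} of a server is the average of the proposals that it receives, weighted by its shares. The quotas may add up to more than the supply, so they are served in order of decreasing rate. A ledger is charged only for the part of its proposal that was served.

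\begin{algorithm}[h]
\caption{\ledgers}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Rates $a_i$, budgets $b_i$, shares $y_{ik}$, phases}
\Output{A schedule}
$r_{ik}\leftarrow b_i$ for all $k$ and $i\in I_k$\;
\ForEach{phase $(\ell,d)$}{
 \For{$k\leftarrow1$ \KwTo $m$}{
  $(s_{ik})_{i\in I_k}\leftarrow$ \level$((r_{ik})_{i\in I_k},\ell,d)$\;}
 \ForEach{server $i$, in order of decreasing rate}{
  $q_i\leftarrow\sum_k y_{ik}s_{ik}$\;
  $x_i\leftarrow\min\{q_i,\ \text{supply not yet used}\}$\;
  \If{$q_i>0$}{$r_{ik}\leftarrow r_{ik}-(x_i/q_i)s_{ik}$ for all $k$ with $i\in I_k$\;}
 }
}
\end{algorithm}

The output is a schedule. The supply is respected by construction, and $x_i\le q_i\le\ell$. Since $s_{ik}\le r_{ik}$, the ledgers stay nonnegative. Finally, $\sum_k y_{ik}r_{ik}$ starts at $b_i$ and falls by exactly $x_i$ in each phase, so server $i$ receives at most $b_i$ in total.

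\begin{definition}
The shares are \emph{$c$-good} if for every $\lambda\in\{0,v_1,\dots,v_m\}$ there are $z_1,\dots,z_m\ge0$ with $\sum_k z_k\le\lambda$ and
\begin{equation}\label{eq:good}
(a_i-\lambda)^+y_{ik}+z_k\ge c\,\Delta_k\quad\text{for all $k$ and $i\in I_k$.}
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
With the shares of Lemma \ref{lem:shares}, \ledgers{} is $e/2$-competitive for the divisible problem. Hence OBRM on related servers with $w(i,j)\le\epsilon C_i$, $\epsilon<1/4$, has a deterministic $\frac{e/2}{1-2\sqrt\epsilon}$-competitive algorithm.
\end{theorem}
\begin{IEEEproof}
Let $S_k$ be the sum of all proposals of ledger $k$, over all servers and phases. By Lemma \ref{lem:level} and (\ref{eq:layers}), the optimum is at most $\sum_k\Delta_kS_k$. By Lemma \ref{lem:phase}, \ledgers{} with $c$-good shares obtains at least $c\sum_k\Delta_kS_k$. Lemma \ref{lem:shares} provides $c=2/e$, and Lemma \ref{lem:round} gives the second statement.
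\end{IEEEproof}

\begin{lemma}\label{lem:level}
Every schedule, online or offline, gives a total amount of at most $S_k$ to the servers in $I_k$.
\end{lemma}
\begin{IEEEproof}
Fix $k$ and omit it from the notation. Sums over $i$ range over $I_k$. Number the phases $1,\dots,N$, and let $r(f)$ be the ledger just before phase $f$. For a set $P$ of phases, let $\ell(P)$ be their total length. We show by backward induction on $f$ that some $P\subseteq\{f,\dots,N\}$ satisfies
\begin{equation}\label{eq:cut}
\sum_{g\ge f,\,g\notin P}\!\!d(g)+\sum_i\min\{r_i(f),\ell(P)\}\le\sum_{g\ge f}\sum_i s_i(g).
\end{equation}
For $f=N+1$ take $P=\emptyset$. Suppose that $P$ works for $f+1$, and let $h=\ell(P)$. Write $r,s,\ell,L$ for the quantities of phase $f$, and put
\[
r_i'=r_i-s_i=\max\{r_i-\ell,\min\{r_i,L\}\}.
\]
The ledger is charged at most its proposal, so $r_i'\le r_i(f+1)$. There are two cases.
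\begin{enumerate}
\item $L>h$. Then $\sum_i s_i=d(f)$. Since $\min\{r_i,L\}\le r_i'\le r_i$, we have $\min\{r_i,h\}=\min\{r_i',h\}$. Thus $P$ also works for $f$.
\item $L\le h$. If $r_i\ge h+\ell$, then $s_i=\ell$ and $r_i'\ge h$. Otherwise $r_i'\le h$. Either way,
\[
\min\{r_i,h+\ell\}=s_i+\min\{r_i',h\}.
\]
Thus $P\cup\{f\}$ works for $f$.
\end{enumerate}
Take the set $P$ obtained for $f=1$. Any schedule uses at most $d(g)$ in a phase $g\notin P$, and gives server $i$ at most $\min\{b_i,\ell(P)\}$ during $P$. The lemma follows from (\ref{eq:cut}).
\end{IEEEproof}

\begin{lemma}\label{lem:phase}
If the shares are $c$-good, then in every phase
\[
\sum_i a_ix_i\ge c\sum_k\Delta_k\sum_{i\in I_k}s_{ik}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\lambda$ be the rate of the first server with $x_i<q_i$, or $\lambda=0$ if there is none. Servers with $a_i>\lambda$ receive their quotas, and servers with $a_i<\lambda$ receive nothing. If $\lambda>0$, the whole supply is used. Therefore
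\[
\sum_i a_ix_i=\lambda d+\sum_i(a_i-\lambda)^+q_i .
\]
Take the numbers $z_k$ for this $\lambda$. Each ledger proposes at most $d$ in total, so $\lambda d\ge\sum_k z_k\sum_{i\in I_k}s_{ik}$. Hence
\[
\sum_i a_ix_i\ge\sum_k\sum_{i\in I_k}\bigl(z_k+(a_i-\lambda)^+y_{ik}\bigr)s_{ik},
\]
and (\ref{eq:good}) completes the proof.
\end{IEEEproof}

The map $A\mapsto Ae^{1-A}$ is an increasing bijection of $[0,1]$. Let $A(\cdot)$ be its inverse, and for $0<\theta\le a$ put
\[
y(\theta,a)=\frac2e\cdot\frac{e^{A(\theta/a)}}{a}.
\]

\begin{lemma}\label{lem:shares}
The numbers $y_{ik}=\int_{v_{k-1}}^{v_k}y(\theta,a_i)\,d\theta$ are shares, and they are $(2/e)$-good.
\end{lemma}
\begin{IEEEproof}
The substitution $\theta=aAe^{1-A}$ gives
\[
\int_0^a y(\theta,a)\,d\theta=\int_0^1 2(1-A)\,dA=1,
\]
so the shares of each server add up to $1$. Given $\lambda\ge0$, define for $\theta>0$
\[
z(\theta)=\frac2e\cdot
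\begin{cases}
1, & \theta\le\lambda,\\
1-Be^{1-B}, & \theta=\lambda e^B,\ 0<B\le1,\\
0, & \theta>e\lambda.
\end{cases}
\]
Then $z\ge0$, and
\[
\int_0^\infty z(\theta)\,d\theta=\frac2e\Bigl(e\lambda-\int_0^1 e\lambda B\,dB\Bigr)=\lambda .
\]
We claim that
\begin{equation}\label{eq:point}
(a-\lambda)^+y(\theta,a)+z(\theta)\ge\frac2e\quad\text{for }0<\theta\le a.
\end{equation}
This is clear for $\theta\le\lambda$. Suppose that $\theta=\lambda e^B$ with $0<B\le1$, and write $A=A(\theta/a)$. Then $\lambda/a=Ae^{1-A-B}$, so
\[
\Bigl(1-\frac\lambda a\Bigr)e^A=e^{1-B}\bigl(e^{A+B-1}-A\bigr)\ge Be^{1-B},
\]
because $e^{x-1}\ge x$. This is (\ref{eq:point}). Finally, suppose that $\theta>e\lambda$. The case $B=1$, applied with $\theta/e$ in place of $\lambda$, gives $(a-\theta/e)\,y(\theta,a)\ge2/e$, and (\ref{eq:point}) follows.

Put $z_k=\int_{v_{k-1}}^{v_k}z(\theta)\,d\theta$. Integrating (\ref{eq:point}) over $(v_{k-1},v_k]$ with $a=a_i$ gives (\ref{eq:good}).
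\end{IEEEproof}

\subsection{Optimal Algorithm for Two Rates}
The shares can be adapted to the rates at hand. With a single rate, $y_{i1}=1$ is $1$-good, so nothing is lost in the divisible problem. With two rates the method is still optimal.

\begin{theorem}\label{thm:two}
Fix $0<\rho<1$. For related servers with rates in $\{\rho,1\}$, arbitrary capacities and $w(i,j)\le\epsilon C_i$, $\epsilon<1/4$, there is a deterministic $\frac{1+\rho(1-\rho)}{1-2\sqrt\epsilon}$-competitive algorithm. No randomized algorithm for this class has ratio below $1+\rho(1-\rho)$.
\end{theorem}
\begin{IEEEproof}
Let $c=1/(1+\rho(1-\rho))$. Here $\Delta_1=\rho$ and $\Delta_2=1-\rho$. Servers of rate $\rho$ have $y_{i1}=1$. Give servers of rate $1$ the shares $y_{i1}=c\rho$ and $y_{i2}=1-c\rho$.

For $\lambda=0$, (\ref{eq:good}) holds with $z_1=z_2=0$, since $c\le1$. For $\lambda=1$ take $z_k=c\Delta_k$. For $\lambda=\rho$ take $z_1=c\rho$ and $z_2=(1-c)\rho$. The only condition to check is the one for $k=2$, and
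\[
(1-\rho)(1-c\rho)+(1-c)\rho=c(1-\rho)
\]
by the choice of $c$. So the shares are $c$-good, and the upper bound follows as in Theorem \ref{thm:main}. The lower bound is Example \ref{ex:lower} below.
\end{IEEEproof}

\subsection{Greedy Algorithm for Equal Capacities}
Suppose that $C_i=C$ for all $i$, and put $C'=(1-\epsilon)C$. The algorithm \og{} of \cite{jvb} calls a server active while its load is at most $C'$. In each step it picks edges to active servers greedily by weight. On related servers, it therefore gives the $j$th largest job to the active server with the $j$th highest rate.

\begin{theorem}\label{thm:greedy}
On related servers with equal capacities $C$ and $w(i,j)\le\epsilon C$, \og{} is $\frac{4}{3(1-\epsilon)}$-competitive. It is not better than $4/3$-competitive.
\end{theorem}
\begin{IEEEproof}
View its allocation as a schedule $x$. In a phase $f$ of width $k$, the $k$ active servers of highest rate each receive $\ell(f)$. Let $g(f)$ be the lowest of their rates. If fewer than $k$ servers are active, they all receive $\ell(f)$, and we put $g(f)=0$. By continuity there is $u^*>0$ such that the prices $u(f)=\min\{\frac34g(f),u^*\}$ satisfy
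\begin{equation}\label{eq:price}
\sum_f\ell(f)\bigl(u^*-u(f)\bigr)=C'/4 .
\end{equation}
Let $x^*$ be an optimal schedule for capacity $C'$. By scaling, its value is at least $1-\epsilon$ times the optimum of the instance. Define
\begin{align*}
\pi_i&=\sum_f\bigl(a_i-u(f)\bigr)x_i(f),\\
\beta_i&=\sum_f\bigl(\tfrac34a_i-u(f)\bigr)x_i^*(f).
\end{align*}
The algorithm uses the whole supply whenever $u(f)>0$. So its value is $\sum_f u(f)d(f)+\sum_i\pi_i$, while $3/4$ of the value of $x^*$ is at most $\sum_f u(f)d(f)+\sum_i\beta_i$. It suffices to prove $\pi_i\ge\beta_i$ for each $i$.

Put $v=u^*/a_i$. By (\ref{eq:price}),
\begin{equation}\label{eq:beta}
\beta_i\le C'\bigl(\tfrac34-v\bigr)^++C'/4 .
\end{equation}
If $x_i(f)>0$, then $g(f)\le a_i$, so $u(f)\le a_i\min\{\frac34,v\}$. In particular, every term of $\pi_i$ is nonnegative. There are three cases.
\begin{enumerate}
\item Server $i$ becomes inactive. Then $\pi_i\ge C'(1-\min\{\frac34,v\})$, which is the right side of (\ref{eq:beta}).
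\item Server $i$ stays active and $v\ge3/4$. Whenever $u(f)<\frac34a_i$ we have $g(f)<a_i$, and hence $x_i(f)=\ell(f)$. So $\pi_i\ge\beta_i$ term by term.
\item Server $i$ stays active and $v<3/4$. It receives $\ell(f)$ in every phase with $u(f)<u^*$. By (\ref{eq:price}), these phases have total length at least $C'/(4u^*)$, and so
\[
\pi_i\ge C'\,\frac{1-v}{4v}+\frac{C'}4 .
\]
Since $(1-2v)^2\ge0$, we have $\frac{1-v}{4v}\ge\frac34-v$, and (\ref{eq:beta}) applies.
\end{enumerate}
On Example \ref{ex:two} the algorithm obtains at most $3/2$, against an optimum of $2$.
\end{IEEEproof}

\section{Lower Bounds}
On related servers every job can use every server. Nevertheless, a step with many jobs is nearly useless to a class of few servers. This lets us impose eligibility constraints.

\begin{definition}
A \emph{chain instance} has classes $1,\dots,G$. Class $g$ has a rate $a_g$ and a rational volume $n_g>0$. Requests $(g,V)$, with $V$ rational, arrive online. Up to $V$ units of such a request may be divided among the classes $1,\dots,g$. Class $g'$ holds at most $n_{g'}$ units and earns $a_{g'}$ for each.
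\end{definition}

\begin{lemma}\label{lem:chain}
Fix the classes and a distribution on finitely many request sequences. Suppose that the expected optimum is at least $W^*$, and that every online algorithm earns at most $W$ in expectation. Then for every $\epsilon>0$, no randomized algorithm for OBRM on related servers with these rates has ratio below $W^*/W$.
\end{lemma}
\begin{IEEEproof}
Take a large integer $M$. Replace class $g$ by $N_g=M^{G-g}$ servers, each of rate $a_g$ and capacity $a_gn_g/N_g$. Replace a request $(g,V)$ by $V/(N_g\eta)$ time steps, each with $N_g$ jobs of size $\eta$. To choose $\eta$, fix a rational optimal solution for each sequence. Let $\eta\le\epsilon\min_g n_g/N_g$ be such that all request volumes, and all amounts in these solutions, are multiples of $N_1\eta$.

The optimal solutions carry over. To send part of a request $(g,V)$ to a class $g'\le g$, devote the corresponding number of steps to that class and deal their jobs cyclically to its servers. Each step is a matching because $N_{g'}\ge N_g$, and the servers of the class receive equal amounts.

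Conversely, the classes after $g$ have fewer than $N_g/(M-1)$ servers in total. So any allocation gives them at most $V/(M-1)$ units of the request. Discarding these units turns an online algorithm for OBRM into one for the chain instance. The former therefore earns at most $W+O(1/M)$ in expectation. Let $M\to\infty$.
\end{IEEEproof}

\begin{exmp}\label{ex:lower}
Take two classes of volume $1$, with $a_1=1$ and $a_2=\rho$. The request $(2,1)$ arrives, and with probability $1-\rho$ it is followed by $(1,1)$. An algorithm that puts $x$ units of the first request in class $1$ earns at most
\[
x+\rho(1-x)+(1-\rho)(1-x)=1
\]
in expectation. The expected optimum is $1+\rho(1-\rho)$. With Lemma \ref{lem:chain}, this completes the proof of Theorem \ref{thm:two}.
\end{exmp}

Two rates thus force a ratio of at most $5/4$ in the limit. Many rates force more.

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$, no randomized algorithm for OBRM on related servers with $w(i,j)\le\epsilon C_i$ has ratio below
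\[
\frac{\sqrt5}{4}\Bigl(\sqrt2+\ln\bigl(1+\sqrt2\bigr)\Bigr)>1.283 .
\]
\end{theorem}
\begin{IEEEproof}
We use $2K$ classes, in the order
\[
H_1,H_2,\dots,H_K,\;F_K,F_{K-1},\dots,F_1 .
\]
Both $H_i$ and $F_i$ have rate $1/i$. Class $H_i$ has volume $i$, so it is worth $1$ when full. Class $F_i$ has volume $i/4$.

\emph{Round $j$} is a request of volume $j/4$ for the classes up to $F_j$. A \emph{flood to $X$} is a request for the classes $H_i$ with $i\le X$, whose volume is the total volume of these classes. Let $U$ be uniform on $(0,1)$. For $J=1,\dots,K$, with probability $\frac1{J(J+1)}$ and independently of $U$, the input consists of rounds $1,\dots,J$ followed by a flood to $X=U(J+1)/2$. With the remaining probability $\frac1{K+1}$, it consists of all $K$ rounds followed by a flood to $K$. There are finitely many possible inputs, and round $j$ occurs with probability $1/j$.

We first bound the online value. Given that round $j$ occurs, the probability that $H_i$ is not flooded is at most
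\[
j\sum_{J\ge j}\frac{2i}{J(J+1)^2}\le ij\sum_{J\ge j}\Bigl(\frac1{J^2}-\frac1{(J+1)^2}\Bigr)=\frac ij .
\]
Credit the algorithm with the full worth of every flooded class, and count other earnings only in classes that are not flooded. In round $j$ the algorithm knows only that this round occurs. A unit placed in $H_i$ then earns at most $\frac1i\cdot\frac ij=\frac1j$ in expectation. The classes $F_j,\dots,F_K$ also pay at most $1/j$. So each round that occurs contributes at most $1/4$ in expectation. The event of probability $\frac1{K+1}$ contributes $O(1)$, and hence we may take
\[
W=\sum_{J=1}^K\frac{J/4+(J+1)/4}{J(J+1)}+O(1)=\frac12\ln K+O(1).
\]

Next we bound the optimum, given $J$ and $U$. For an integer $p\le J$, send each round $j\le p$ to $F_j$. Use the flood and the rounds $p+1,\dots,J$ to fill $H_1,\dots,H_p$. This earns at least $5p/4$, and it is possible if
\[
\sum_{X<i\le p}i\;\le\;\frac14\sum_{p<j\le J}j .
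\]
This condition holds whenever $5p^2\le J^2+4X^2-O(J)$. So we can take $p=J\sqrt{(1+U^2)/5}-O(1)$, with an absolute implied constant. Averaging over $J$ and $U$, we may take
\[
W^*=\frac{\sqrt5}{4}\,\ln K\int_0^1\sqrt{1+u^2}\,du-O(1).
\]
The integral equals $\frac12\bigl(\sqrt2+\ln(1+\sqrt2)\bigr)$. Apply Lemma \ref{lem:chain} and let $K\to\infty$.
\end{IEEEproof}

\begin{remark}
Equal capacities are needed in Theorem \ref{thm:greedy}. Apply the construction of Lemma \ref{lem:chain} to the two requests of Example \ref{ex:lower}. \og{} spends the first request on class $1$ and obtains $1+O(\epsilon+1/M)$, while the optimum is $1+\rho$. So with arbitrary capacities its ratio can approach $2$, even on related servers with small jobs.
\end{remark}

\section{Conclusions}
For small jobs on related servers, the optimal competitive ratio of OBRM lies between $1.283$ and $e/2\approx1.359$. It is therefore different from the ratios for both parallel and unrelated servers. We determined it exactly for two rates. The exact value for arbitrarily many rates remains open, as does the best ratio for equal capacities. Our analysis compares the ledgers with the optimum only through Lemma \ref{lem:level}, so the method may be useful for other weighted problems whose unweighted version has an optimal online rule.

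\section{Appendix}
\subsection{Proof of Lemma \ref{lem:round}}
We use two standard facts \cite[Ch.~2]{moa}. Let $x$ and $p$ be nonnegative vectors, padded with zeros to the same length. First, if for every $l$ the sum of the $l$ largest entries of $x$ is at most that of $p$, then $x=Yp$ for a nonnegative matrix $Y$ whose row and column sums are at most $1$. Second, every such $Y$ is a convex combination of incidence matrices of matchings.

\begin{IEEEproof}
Let $\delta=\sqrt\epsilon/2$. Run the divisible algorithm with capacities $(1-\epsilon-\delta)C_i$. By scaling an optimal allocation, we see that its value is at least $(1-\epsilon-\delta)/\gamma$ times the optimum.

Consider a step with sizes $p_1\ge\dots\ge p_q$. Let $x_i$ be the total amount that server $i$ receives in the phases of this step. Any $l$ servers together receive at most
\[
\sum_{k=1}^q(p_k-p_{k+1})\min\{k,l\}=\sum_{j\le\min\{l,q\}}p_j .
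\]
So there is a random matching in which the weight $D_i$ offered to server $i$ has mean $a_ix_i$. Since $0\le D_i\le\epsilon C_i$, its variance is at most $\epsilon C_ia_ix_i$.

We remove the randomness by conditional expectations. Let $X_i$ be the weight offered to server $i$ so far, and let $V_i$ be the value that it has earned so far in the divisible run. Put
\[
\Phi=\sum_i\Bigl(X_i-\frac{(X_i-V_i)^2}{4\delta C_i}\Bigr).
\]
Under the random matching, the expected increase of $\Phi$ is
\[
\sum_i\Bigl(a_ix_i-\frac{\mathrm{Var}(D_i)}{4\delta C_i}\Bigr)\ge(1-\delta)\sum_i a_ix_i .
\]
Choose a matching in the support that achieves at least this increase. Each server accepts the job offered to it if the job fits. The result is an allocation, and at the end $\Phi\ge(1-\delta)\sum_iV_i$.

If server $i$ never refuses a job, its load is $X_i$. Otherwise its load exceeds $(1-\epsilon)C_i\ge V_i+\delta C_i$. In both cases the load is at least
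\[
X_i-(X_i-V_i-\delta C_i)^+\ge X_i-\frac{(X_i-V_i)^2}{4\delta C_i}.
\]
So the allocation has weight at least $\Phi$. Finally, $(1-\delta)(1-\epsilon-\delta)\ge1-2\sqrt\epsilon$.
\end{IEEEproof}

\end{document}
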